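# How Many Random Directions Does Zeroth-Order Hard-Thresholding Need? Sharp Worst-Case Thresholds with and without Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) hard-thresholding minimizes a finite sum under an $\ell_0$ constraint, using $q$ random directions per gradient estimate. Variance reduction has been proposed as a way to lift every restriction on $q$. We determine how much it can lift. We consider constant step sizes, exact directional derivatives along independent spherical directions, and iterate sparsity $k=O(\sqrt d/\kappa)$. The worst case is taken over sparse starting points and over sums with restricted condition number $\kappa$ whose components share a $k^*$-sparse stationary point.

Suppose that $\kappa$ is large, $\log k^*\ll\kappa^{2/3}$, and $d$ exceeds a fixed polynomial in $\kappa k^*$. Then the threshold for $q$ is $\Theta(\kappa^4k^*+\kappa^3k^*\log d)$ for the plain algorithm SZOHT. It is $\Theta(\kappa^3k^*\log d)$ for the best member of the variance-reduced family $p$M-SZHT. Above the threshold, suitable parameters give linear convergence on a time scale $O(\kappa^2)$. Below it, every choice of parameters has accumulated squared error at least $\exp(\Omega(\kappa^{2/3}))$. We also obtain a sharp threshold when the stored gradients are exact, and a lower bound for varying step sizes from a zero start.

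## 1 Introduction

Many sparse learning tasks take the form
$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta)\quad\text{subject to}\quad\|\theta\|_0\le k .$$
Iterative hard-thresholding follows each gradient step by the operator $\mathcal H_k$, which keeps the $k$ entries of largest magnitude. This operator can increase distances, so $k$ must exceed the sparsity $k^*$ of the target. With exact gradients and the standard step size, $k\asymp\kappa^2k^*$ is sufficient [3]. Spurious fixed points show that it is also necessary [4, 5, 6]. Stochastic and variance-reduced versions are studied in [7, 8, 9].

When only function values are available, the gradient is estimated along $q$ random directions. The analysis of the resulting algorithm SZOHT by de Vazelhes et al. [2] requires both $k$ and $q$ to be at least of order $\kappa^4k^*$. These conditions were shown to be necessary for that analysis, but not for the algorithm. Yuan, de Vazelhes, Gu and Xiong [1] added the gradient memory of [10], obtaining the family $p$M-SZHT. They concluded that $q$ then affects only the speed of convergence.

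We ask how small $q$ can be if a rate of subexponential order is to be guaranteed. The answers, under the assumptions of Section 2, Corollary 1 and Theorem 4, are as follows.

| Method | Threshold for $q$ |
|---|---|
| SZOHT | $\Theta(\kappa^4k^*+\kappa^3k^*\log d)$ |
| $p$M-SZHT with $p\le n/\kappa^2$ | at least that of SZOHT, up to a constant |
| $p$M-SZHT, best $p$ | $\Theta(\kappa^3k^*\log d)$ |
| Exact stored gradients, best $p\le n/2$ | $\Theta(\kappa^2k^*\log d)$ |

The contribution has three parts.

1. **Lower bounds.** Three examples show that large steps are unstable. A fourth shows that every stable step that is too small can be trapped. The trap is a stochastic version of the fixed points of [4, 5]. The new point is that stability forces the ZO noise to be too weak to release it.
2. **Matching upper bounds.** For SZOHT we locate the whole window of usable step sizes up to constants. This needs a potential function that ignores the small coordinates inserted by noise.
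3. **Limits of stronger remedies.** A restriction on $q$ survives an exact gradient memory. One also survives varying step sizes with a zero start.

These bounds concern the algorithms just named. They are not oracle lower bounds. For instance, adaptively chosen directions can estimate sparse gradients with doubly logarithmic dependence on $d$ [11].

## 2 Preliminaries

We write $\|y\|$ for the Euclidean norm and $\|y\|_{(m)}=\|\mathcal H_m(y)\|$. The vector $y_S$ is $y$ with the entries outside $S$ set to zero, and $\mathbf 1_1$ is the first basis vector. Ties in $\mathcal H_k$ are broken by index. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

The first two assumptions are those of [1], rescaled, with $s=2k+k^*$.

**Assumption 1 (RSC).** If $\|\theta-\theta'\|_0\le s$, then $\mathcal F(\theta)\ge\mathcal F(\theta')+\langle\nabla\mathcal F(\theta'),\theta-\theta'\rangle+\frac12\|\theta-\theta'\|^2$.

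**Assumption 2 (RSS).** Each $f_i$ is differentiable, and $\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le\kappa\|\theta-\theta'\|$ if $\|\theta-\theta'\|_0\le s$.

**Assumption 3 (No system error).** Some $\theta^*$ with $\|\theta^*\|_0\le k^*$ satisfies $\nabla f_i(\theta^*)=0$ for every $i$.

Throughout, $\kappa$ exceeds a sufficiently large absolute constant, and
$$n\ge2,\qquad 1\le k^*<k,\qquad d\ge5\kappa^2k^2. \tag{1}$$

### 2.1 ZO Estimate

We use the estimator of [1, 2] with dense directions ($s_2=d$) and smoothing radius sent to zero. Applied to a function with gradient $g$, it returns
$$\mathsf Z(g)=\frac dq\sum_{\nu=1}^q\langle g,u_\nu\rangle u_\nu ,$$
where the $u_\nu$ are independent and uniform on the unit sphere. Every call draws new directions.

**Lemma 1.** Let $\xi=\mathsf Z(g)-g$.

(a) $\mathbb E\xi=0$, and $\|g\|^2/(2q)\le\mathbb E\xi_j^2\le2\|g\|^2/q$ for every $j$.

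(b) For $r\ge2$,
$$\|\xi_j\|_{L^r}\le C\|g\|\Big(\sqrt{r/q}+r/q\Big),\qquad\big\|\|\xi\|_\infty\big\|_{L^r}\le Cr\|g\|\sqrt{\log d/q}.$$
If $q\ge\log d$, then $\|\xi\|_\infty\le C\|g\|\sqrt{\log d/q}$ with probability at least $1-d^{-10}$.

(c) Let $O=\{2,\dots,d\}$. For fixed $y$ and $1\le m\le\sqrt d$, we have $\mathbb E\|(y+\xi)_O\|_{(m)}\ge c\|g\|\sqrt{m\log d/q}$.

### 2.2 Review of SZOHT and $p$M-SZHT

Both algorithms iterate $\theta_{t+1}=\mathcal H_k(\theta_t-\eta\hat g_t)$ with a constant $\eta>0$, and both draw $i_t$ uniformly from $[n]$. SZOHT uses $\hat g_t=\mathsf Z(\nabla f_{i_t}(\theta_t))$.

The method $p$M-SZHT stores a vector $\hat a_j$ for each component. Put $\pi=p/n\in(0,1]$. At step $t$ it first resets $\hat a_j=\mathsf Z(\nabla f_j(\theta_t))$ for $j\in J_t$. We take $J_0=[n]$. The later sets $J_t$ are i.i.d., independent of the other draws, and satisfy $\mathbb P(j\in J_t)=\pi$. The method then uses
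$$\hat g_t=\mathsf Z(\nabla f_{i_t}(\theta_t))-\hat a_{i_t}+\frac1n\sum_j\hat a_j .$$
This covers the SAGA variants and the single-loop SVRG variant in [1].

Write $e_t=\theta_t-\theta^*$. We measure an algorithm with fixed parameters by its *accumulated error*
$$\mathcal T=\sup\ \sum_{t\ge0}\frac{\mathbb E\|e_t\|^2}{\|e_0\|^2}.$$
The supremum is over all sums satisfying Assumptions 1–3 and all $k$-sparse $\theta_0\ne\theta^*$. Any guarantee $\mathbb E\|e_t\|^2\le K\exp(-t/\tau)\|e_0\|^2$ implies $\mathcal T\le K(1+\tau)$. Guarantees for function values are equivalent up to a factor $\kappa$.

## 3 General Analysis of the Step Size

Let $\Lambda=\kappa$ for SZOHT and $\Lambda=\min\{\kappa,\sqrt{n/p}\}$ for $p$M-SZHT. Define
$$\eta_-=\sqrt{\frac{k^*}k},\qquad\eta_+=\min\left\{\frac1{\kappa\Lambda},\ \frac q{\kappa^2k},\ \sqrt{\frac q{\kappa^3k\log d}}\right\}.$$

**Theorem 1.** Consider SZOHT or $p$M-SZHT under (1).

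(a) If $\eta>C\eta_+$, then $\mathcal T=\infty$.

(b) If $\eta\le\eta_-/25$, then
$$\mathcal T\ge\big(\exp(r)/k^*\big)^{1/3},\qquad r=c\min\{\kappa,(\kappa^2q)^{1/3}\}\ge c\kappa^{2/3}. \tag{2}$$

(c) The bound (2) holds for every $\eta>0$ as soon as one of the following holds:
$$k\le c\kappa^2\Lambda^2k^*,\qquad q\le c\kappa^2\sqrt{kk^*},\qquad q\le c\kappa^3k^*(\Lambda+\log d).$$

**Where the conflict comes from.** A missing coordinate of size $1/\sqrt{k^*}$ may have to displace a wrong one of size $1/\sqrt k$. This requires $\eta\gtrsim\eta_-$. The three terms of $\eta_+$ come from sampling the component, from direction noise on the current support, and from the extreme noise coordinates that $\mathcal H_k$ selects. Memory enters only the first term. The other two come from the fresh estimate $\mathsf Z(\nabla f_{i_t}(\theta_t))$, whose noise no independent correction can cancel.

For SZOHT the window is exact up to constants.

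**Theorem 2.** Under Assumptions 1–3 and (1), if $C\eta_-\le\eta\le c\eta_+$, then SZOHT from any $k$-sparse start satisfies $\mathbb E\|e_t\|^2\le2(1-\eta)^t\|e_0\|^2$.

**Remark 1 (Earlier guarantees).** By Theorem 1, the independence of $q$ asserted in [1, Remark 3] cannot come with a uniform rate polynomial in the parameters. Moreover, for fixed $q$, $k$ and $\eta$ we get $\mathcal T=\infty$ once $d$ is large. The example responsible is globally smooth, and its mean error does not decay. So the dimension-free rate of [2, Corollary 2] also fails at zero smoothing radius. In [1], the factor $\log d$ is lost when a bound for a fixed index set is applied to a set containing the next support, which depends on the directions.

## 4 What Variance Reduction Can Achieve

### 4.1 $p$M-SZHT

**Theorem 3.** Under Assumptions 1–3 and (1), suppose that
$$C\eta_-\le\eta\le c\min\left\{\max\Big\{\frac1{\kappa^2},\frac\pi\kappa\Big\},\ \frac q{\kappa^2k\log d}\right\}.$$
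Then $p$M-SZHT from any $k$-sparse start satisfies
$$\sum_{t\ge0}\Big(1+\frac{\min\{\eta,\pi\}}8\Big)^t\,\mathbb E\|e_t\|^2\le\Big(\frac1\eta+\frac1\pi\Big)\|e_0\|^2. \tag{3}$$

**Corollary 1 (Thresholds).** Let $k^*\le\exp(c\kappa^{2/3})$ and $d\ge C\kappa^{10}{k^*}^2$. Put $q^*=\kappa^3k^*(\kappa+\log d)$ for SZOHT and $q^*=\kappa^3k^*\log d$ for $p$M-SZHT.

- If $q\le cq^*$, then $\mathcal T\ge\exp(c\kappa^{2/3})$ for all $\eta$, all $p$ and all $k$ satisfying (1).
- If $q\ge Cq^*$, then suitable parameters give $\mathcal T=O(\kappa^2)$ for SZOHT and $\mathcal T=O(\kappa)$ for $p$M-SZHT.

The first claim is Theorem 1(c). For the second, use Theorem 2 with $\eta\asymp\kappa^{-2}$ and $k\asymp\kappa^4k^*$. Use Theorem 3 with $p=n$, $\eta\asymp\kappa^{-1}$ and $k\asymp\kappa^2k^*$.

**Remark 2 (Size of the gain).** The largest saving in $q$ over the whole family is of order $1+\kappa/\log d$, and refreshing the entire memory at every step attains it. When $p\le n/\kappa^2$ we have $\Lambda=\kappa$, so the saving is at most a constant. This includes the usual choice $p=1$ whenever $n\ge\kappa^2$.

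### 4.2 Exact Memory

A stronger scheme shares directions between the two stochastic terms and estimates the stored average accurately, in the spirit of [12, 13]. We idealize it by granting exact stored gradients for free. The *exact-memory method* sets $\hat a_j=\nabla f_j(\theta_t)$ for $j\in J_t$ and uses
$$\hat g_t=\mathsf Z\big(\nabla f_{i_t}(\theta_t)-\hat a_{i_t}\big)+\frac1n\sum_j\hat a_j .$$
For $p=n$ this is a first-order method, so we take $p\le n/2$.

**Theorem 4.** Consider the exact-memory method under (1), with $p\le n/2$.

(a) If $q\le c\kappa^2k^*\log d$, then $\mathcal T=\infty$ for every $\eta$. On some strongly convex quadratic, either the iterate never leaves a wrong point or $\mathbb E\|\theta_t\|$ grows exponentially.

(b) If $C\eta_-\le\eta\le c\frac\pi\kappa\min\{1,\sqrt{q/(k\log d)}\}$, then (3) holds under Assumptions 1–3. In particular, $p=n/2$, a suitable $k\asymp\kappa^2k^*$ and $q\ge k\log d$ allow $\mathcal T=O(\kappa)$.

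### 4.3 VR-SZHT, Varying Steps and a Zero Start

So far the hard instance could depend on the step size, and the starting point was adversarial. We now remove both features, at the price of a weaker bound.

A *linear-memory method* iterates
$$\theta_{t+1}=\mathcal H_k(\theta_{t'}-\eta_t\hat g_t),\qquad t'\le t,\qquad\hat g_t=\sum_mc_{t,m}\mathsf Z_m .$$
Each $\mathsf Z_m$ estimates a component gradient at a current or past iterate, with its own $q$ directions. The schedule of estimates, the indices $t'$, the steps $\eta_t>0$ and the coefficients are independent of the directions. At each step at most $n+2$ coefficients are nonzero, $\sum_m|c_{t,m}|\le3$ and $\max_m|c_{t,m}|\ge1$. This includes SZOHT, $p$M-SZHT, and the double-loop VR-SZHT of [1] with independent directions.

**Theorem 5.** Let $d\ge(2\kappa^2k)^{64}$, $n\le\exp(d^{1/4})$ and $q\le c\kappa^2k^*\log d$. There is one quadratic instance satisfying Assumptions 1–3, with $\|\theta^*\|=1$, on which every linear-memory method started at zero has
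$$\sum_{t\ge0}\mathbb E\|e_t\|^2\ge c\exp\big(c\min\{q,\log d\}\big).$$

For $q\ge\log d$ this bound is a power of $d$.

## 5 Conclusion

In the setting of Section 2, the requirements $k,q\gtrsim\kappa^4k^*$ belong to SZOHT itself, and the variance reduction of [1] can lower the threshold for $q$ only to order $\kappa^3k^*\log d$. Our bounds for $p$M-SZHT do not match for every individual $p$. The examples behind Theorem 1(a) use the fact that Assumptions 1 and 2 require neither convex components nor a globally convex sum, so the exponents may be smaller for convex problems. We have not treated sparse directions or the SARAH variant.

# Appendices

Let $\mathcal G_t$ be the history up to and including the refresh at step $t$. For the methods of Sections 2.2 and 4.2, $\mathbb E[\hat g_t\mid\mathcal G_t]=\nabla\mathcal F(\theta_t)$. Let $\phi_{t,j}$ be the iterate at which $\hat a_j$ was last computed, as of step $t$.

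## A Proof of Lemma 1

We use three standard facts [14]. A uniform unit vector $u\in\mathbb R^N$ satisfies $\mathbb E\exp\langle y,u\rangle\le\exp(\|y\|^2/(2N))$. A product of two sub-Gaussian variables is sub-exponential. Independent centered $X_\nu$ with bounded sub-exponential norms obey Bernstein's inequality,
$$\mathbb P\Big(\Big|\sum_\nu w_\nu X_\nu\Big|>x\Big)\le2\exp\big(-c\min\{x^2/\|w\|^2,\ x/\|w\|_\infty\}\big).$$

Assume $\|g\|=1$. The fourth moments of the sphere give $q\,\mathbb E\xi_j^2=\frac{d+(d-2)g_j^2}{d+2}$, which proves (a). Bernstein's inequality for the variables $d\langle g,u_\nu\rangle u_{\nu,j}-g_j$ gives the first and last claims of (b).

Now write
$$\xi=(\lambda-1)g+\zeta,\qquad\lambda=\frac dq\sum_\nu\langle g,u_\nu\rangle^2,\qquad\zeta=\frac dq\sum_\nu\langle g,u_\nu\rangle P_{g^\perp}u_\nu .$$
Given the numbers $\langle g,u_\nu\rangle$, the vector $\zeta$ is rotation invariant in $g^\perp$. Its coordinates are sub-Gaussian with variance proxy $2\lambda/q$. Since $\|\lambda-1\|_{L^r}\le Cr/\sqrt q$,
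$$\big\|\|\zeta\|_\infty\big\|_{L^r}\le C\sqrt{(r+\log d)/q}\ \|\sqrt\lambda\|_{L^r}\le Cr\sqrt{\log d/q}.$$
This completes (b).

For (c), symmetry of $\zeta$ and convexity give $\mathbb E\|(y+\xi)_O\|_{(m)}\ge\mathbb E\|\zeta_O\|_{(m)}$. Write $\zeta=\|\zeta\|\omega$, with $\omega$ an independent uniform unit vector in $g^\perp$. We have $\mathbb E\|\zeta\|^2=\frac{d(d-1)}{q(d+2)}$ and $\mathbb E\|\zeta\|^4\le C(d/q)^2$. Hölder's inequality gives $\mathbb E\|\zeta\|\ge c\sqrt{d/q}$. For a standard Gaussian vector $\gamma$,
$$\sqrt d\ \mathbb E\|\omega_O\|_{(m)}\ge\mathbb E\|(P_{g^\perp}\gamma)_O\|_{(m)}\ge\mathbb E\|\gamma_O\|_{(m)}-1\ge c\sqrt{m\log d}.$$
The last step takes the largest entry in each of $m$ disjoint groups of size at least $\sqrt d/2$. ∎

## B Proof of Theorem 1

### B.1 Anchoring

Suppose the $f_i$ are given as functions of $e=\theta-\theta^*=(x,z)\in\mathbb R\times\mathbb R^{d-1}$. Take $\theta^*=R\mathbf 1_1$ and $e_0=\mathbf 1_1$. The *anchored process* always keeps coordinate 1, together with the $k-1$ largest other coordinates. Its errors do not depend on $R$.

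Since $\|\mathsf Z(g)\|\le d\|g\|$, these errors and the steps are deterministically bounded up to any fixed time. For large $R$, the true process therefore equals the anchored one up to that time. Hence $\mathcal T\ge\sum_t\mathbb E\|e_t\|^2$, computed for the anchored process.

### B.2 Large steps

Part (a) follows from the next lemma.

**Lemma 2.** If $\mathcal T<\infty$, then

(i) $\eta\le2/\kappa$ and $\eta\le72/(\kappa\Lambda)$;

(ii) $\eta\le192q/(\kappa^2k)$;

(iii) $\eta\le C\sqrt{q/(\kappa^3k\log d)}$.

*Proof of (i).* Anchor $f_i=\frac\kappa2\|e\|^2$. Then $\mathbb Ex_t=(1-\eta\kappa)^t$, so $\eta\le2/\kappa$. This settles (i) for $p$M-SZHT with $\pi>1/4$.

In the other cases, anchor $f_i=\frac12\|e\|^2+\frac\kappa4\sigma_ix^2$. Here $\lfloor n/2\rfloor$ of the $\sigma_i$ equal $1$, equally many equal $-1$, and any remaining one is $0$. Then
$$x_{t+1}=(1-\eta)x_t-\eta\chi_t,$$
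where the $\chi_t$ are martingale differences. Put $s_t=\mathbb E\chi_t^2$. The variance due to $i_t$ alone gives
$$s_t\ge\frac1{n^2}\sum_{\sigma_i=1,\ \sigma_l=-1}\mathbb E\big(\kappa x_t-\hat a_{i,1}+\hat a_{l,1}\big)^2. \tag{4}$$
The sum has at least $n^2/9$ terms. For SZOHT the stored vectors are absent. Thus $\mathbb Ex_{t+1}^2\ge(1-2\eta+\eta^2\kappa^2/9)\mathbb Ex_t^2$, which forces $\eta\le18/\kappa^2$.

For $p$M-SZHT we use a renewal argument, as is common for mean-square stability (see, e.g., [15]). Condition on all the sets $J_u$; the $\chi_u$ remain martingale differences. Let $t_0\le t$ be the last refresh of $i$ or $l$. Then $\hat a_i-\hat a_l$ is determined before $\chi_{t_0}$ is drawn. By orthogonality, the corresponding term of (4) is at least
$$\kappa^2\eta^2\sum_{u<t}(1-\eta)^{2(t-1-u)}\,\mathbb E\big[\chi_u^2\,1_{\{t_0\le u\}}\big].$$
The event $\{t_0\le u\}$ depends only on $J_{u+1},\dots,J_t$. It is independent of $\chi_u$ and has probability at least $(1-2\pi)^{t-u}$. Summing over $t$ and using $\pi\le1/4$,
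$$\sum_ts_t\ge\frac{\kappa^2\eta^2}9\cdot\frac{1-2\pi}{1-(1-\eta)^2(1-2\pi)}\sum_ts_t\ge\frac{\kappa^2\eta^2}{36(\eta+\pi)}\sum_ts_t .$$
The sum is positive by Lemma 1(a), and finite because $\eta^2s_t\le\mathbb Ex_{t+1}^2$. Hence $\kappa^2\eta^2\le72\max\{\eta,\pi\}$, which gives (i).

*Proof of (ii).* Let $W_{jl}=d^{-1/2}\big(\cos\frac{2\boldsymbol\pi jl}d+\sin\frac{2\boldsymbol\pi jl}d\big)$ be the Hartley matrix, where $\boldsymbol\pi=3.14\ldots$ It is symmetric and orthogonal, with entries of magnitude at most $\sqrt{2/d}$. Put $H=2I+\frac\kappa2W$. Then
$$\tfrac\kappa4\|y\|\le\|Hy\|\le(2+\tfrac\kappa2)\|y\|\quad\text{for all }y.$$
For $3k$-sparse $y$ we have $|y^\top Wy|\le3k\sqrt{2/d}\,\|y\|^2$. So (1) gives $\|y\|^2\le y^\top Hy\le3\|y\|^2$.

Take $f_i=\frac12\theta^\top H\theta$, $\theta^*=0$ and $\theta_0=\mathbf 1_1$. Let $S\supseteq\operatorname{supp}\theta_t$ be a set of size $k$ determined by $\theta_t$. Since $\|\mathcal H_k(v)\|\ge\|v_S\|$, Lemma 1(a) for the fresh estimate gives
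$$\mathbb E\big[\|\theta_{t+1}\|^2\mid\mathcal G_t\big]\ge\Big(1-6\eta+\frac{\eta^2\kappa^2k}{32q}\Big)\|\theta_t\|^2 .$$
The factor must be less than one, which is (ii).

*Proof of (iii).* Let $\ell=\kappa/8$, and let $P$ be the projection onto the convex cone $\mathcal K=\{(x,z):\sqrt\ell\|z\|\le x\}$. Anchor
$$f_i=\tfrac12e^\top He+\tfrac\ell2\operatorname{dist}(e,\mathcal K)^2 .$$
The second term is convex, and its gradient $\ell(e-Pe)$ is $\ell$-Lipschitz. So Assumptions 1–3 hold, and $\|\nabla\mathcal F\|\ge\kappa\|e\|/8$.

Working in the plane $(x,\|z\|)$, one finds
$$(Pe)_1\ge x+\frac{\sqrt\ell\|z\|-x}{1+\ell}.$$
Indeed, the right side is at most $x$ on $\mathcal K$, is at most $0$ on the polar cone, and equals $(Pe)_1$ elsewhere. For $k$-sparse $z$, (1) gives $(He)_1\le H_{11}x+\|z\|$. As $\ell\ge16$, it follows that
$$\partial_1\mathcal F\le hx-\tfrac14\sqrt\ell\,\|z\|,\qquad h=H_{11}+\tfrac\ell{1+\ell}\in[1,4].$$

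Put $m_t=\mathbb Ex_t$. The last display and Lemma 1(c), applied with $m=k-1$ to the fresh estimate, give
$$m_{t+1}\ge(1-h\eta)m_t+\tfrac14\eta\sqrt\ell\ \mathbb E\|z_t\|,\qquad\mathbb E\|z_{t+1}\|\ge\Gamma|m_t|,$$
where $\Gamma=c\eta\kappa\sqrt{k\log d/q}$.

Suppose $\Gamma\sqrt\ell\ge16$. We have $m_0=1$ and $m_1\ge1-4\eta\ge1/2$. By induction, $m_{t+1}\ge(1-4\eta)m_t+4\eta m_{t-1}\ge1/2$ for all $t\ge1$, so $\mathcal T=\infty$. Hence $\Gamma\sqrt\ell<16$, which is (iii). ∎

### B.3 Small steps

To prove (b) we may assume $\mathcal T<\infty$, so that Lemma 2 applies. Take disjoint sets $A,B$ of sizes $k^*,k$. Let $\mathbf a,\mathbf b$ be their indicator vectors scaled to unit norm. Set
$$f_i=\|e\|^2+\langle\mathbf a,e\rangle\langle\mathbf b,e\rangle,\qquad\theta^*=\mathbf a,\qquad\theta_0=\mathbf b/2. \tag{5}$$
The Hessian has spectrum in $[1,3]$.

Call $\theta$ *trapped* if it is supported on $B$ and $\|\theta-\mathbf b/2\|_\infty\le1/(4\sqrt k)$. At a trapped point,
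$$\nabla\mathcal F(\theta)=2(\theta-\mathbf b/2)+(\langle\mathbf b,\theta\rangle-2)\mathbf a,\qquad\langle\mathbf b,\theta\rangle\in[\tfrac14,\tfrac34],\qquad\|\nabla\mathcal F(\theta)\|\le2 .$$
Let $\tau$ be the first time at which $\theta_t$ is not trapped. The vectors $\chi_t=(\hat g_t-\nabla\mathcal F(\theta_t))1_{\{t<\tau\}}$ are martingale differences. Split $\chi_t=\chi_t'+\chi_t''$, where
$$\chi_t'=\Big(\frac1n\sum_j\nabla\mathcal F(\phi_{t,j})-\nabla\mathcal F(\phi_{t,i_t})\Big)1_{\{t<\tau\}}$$
for $p$M-SZHT, and $\chi'_t=0$ for SZOHT.

The entries of $\chi_t'$ have magnitude at most $1/\sqrt k$ on $B$, and at most $1/(2\sqrt{k^*})$ elsewhere. The vector $\chi_t''$ is a combination of estimation errors with total absolute weight at most 3, each made at a trapped point. Conditioning on the indices and refresh sets, Minkowski's inequality shows that $\chi_t''$ obeys the moment bounds of Lemma 1(b) with $\|g\|$ replaced by 6.

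Define $y_0=0$ and $y_{t+1}=(1-2\eta)y_t-\eta(\chi_t)_B$. For martingale differences and $r\ge2$, Rio's inequality [16] states that $\|\sum X_u\|_{L^r}^2\le(r-1)\sum\|X_u\|_{L^r}^2$. With Lemma 2(i) and (ii), it gives
$$\sqrt k\,\|y_{t,j}\|_{L^r}\le\sqrt{r\eta}+C\sqrt{r\eta k}\Big(\sqrt{\frac rq}+\frac rq\Big)\le\sqrt{\frac{2r}\kappa}+\frac{Cr}\kappa+\frac{Cr^{3/2}}{\kappa\sqrt q}.$$
Lemma 2(iii) gives
$$\eta\sqrt k\,\big\|\|\chi_t''\|_\infty\big\|_{L^r}\le Cr\kappa^{-3/2}.$$
For $r$ as in (2), both bounds are at most $1/24$, and $r\ge2$ because $\kappa$ is large. By Markov's inequality, outside an event of probability $(k+1)T\exp(-r)$,
$$\|y_{t+1}\|_\infty\le\frac1{8\sqrt k}\quad\text{and}\quad\eta\|\chi_t''\|_\infty\le\frac1{8\sqrt k}\qquad\text{for all }t<T .$$

When these bounds hold, $\theta_t=\mathbf b/2+y_t$ for all $t\le T$, by induction. Indeed, before thresholding, the next point equals $\mathbf b/2+y_{t+1}$ on $B$, with entries at least $3/(8\sqrt k)$. Its other entries have magnitude at most $3\eta/\sqrt{k^*}+1/(8\sqrt k)<1/(4\sqrt k)$.

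Take $T=\lfloor\exp(r)/(4k)\rfloor$. A trapped point has $\|e\|\ge1$, and $\|e_0\|^2=5/4$. Hence $\mathcal T\ge\exp(r)/(10k)$. Anchoring $f_i=\frac12\|e\|^2$ also gives
$$\mathcal T\ge\sum_t(1-\eta)^{2t}\ge\frac1{2\eta}\ge12\sqrt{k/k^*}.$$
Multiplying the first bound by the square of the second proves (2).

Finally, if some $\eta$ is covered by neither (a) nor (b), then $\eta_-\le C\eta_+$. This forces $k\ge c\kappa^2\Lambda^2k^*$, then $q\ge c\kappa^2\sqrt{kk^*}\ge c'\kappa^3\Lambda k^*$, and also $q\ge c\kappa^3k^*\log d$. Part (c) follows. ∎

## C Proofs of the Upper Bounds

For $k$-sparse $\theta$, with $e=\theta-\theta^*$ and $g=\nabla\mathcal F(\theta)$,
$$\langle e,g\rangle\ge\|e\|^2,\qquad\|g\|_{(k)}^2\le2\kappa\langle e,g\rangle. \tag{6}$$
The first bound is the sum of two RSC inequalities. For the second, put $\theta'=\theta-\mathcal H_k(g)/\kappa$. RSC and RSS give $\mathcal F(\theta^*)\le\mathcal F(\theta')\le\mathcal F(\theta)-\|g\|_{(k)}^2/(2\kappa)$, while $\mathcal F(\theta)-\mathcal F(\theta^*)\le\langle e,g\rangle$.

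Below, $c_0$ and $C_0$ denote the small and the large constant in the hypothesis on $\eta$.

### C.1 Proof of Theorem 2

Put $\delta=1/(100\sqrt\kappa)$ and define
$$K=\{y:\ y_{S^*}=0,\ \|y\|_\infty\le\delta/\sqrt k\},\qquad\Phi(e)=\operatorname{dist}(e,\|e\|K)^2,$$
where $S^*=\operatorname{supp}\theta^*$.

Consider one step from a $k$-sparse $\theta$ with $\rho=\|e\|>0$. Let $\rho y$ be the projection of $e$ onto $\rho K$, and put $\sigma=e-\rho y$. The vector $y$ is supported in $\operatorname{supp}\theta$, so $\|y\|\le\delta$. Therefore
$$(1-\delta)^2\rho^2\le\Phi(e)=\|\sigma\|^2\le\rho^2 .$$
It suffices to show that the next error $e^+$ satisfies $\mathbb E\Phi(e^+)\le\Phi(e)-\eta\rho^2$.

Let $I=\operatorname{supp}\theta\cup S^*$, $v=\theta-\eta\hat g$ and $\Delta=-\eta\hat g_I$. By Lemma 1(a),
$$\mathbb E\Delta=-\eta g_I,\qquad\mathbb E\|\Delta\|^2\le\eta^2\kappa^2(1+4k/q)\rho^2\le5c_0\eta\rho^2 .$$
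The hypothesis implies $q\ge\log d$ and $k\ge2k^*$. By Lemma 1(b) and the third term of $\eta_+$, the event
$$\mathcal E=\big\{\eta\sqrt k\,\|\hat g-\nabla f_i(\theta)\|_\infty\le\delta\rho/2\big\}$$
has probability at least $1-d^{-10}$, where $i$ is the sampled index. On $\mathcal E$ we have $\eta\|\hat g\|_{(3k)}\le\rho/8$.

*Effect of thresholding on $\mathcal E$.* Let $h$ be the $k$th largest magnitude in $v$. At least $k/2$ retained entries lie outside $S^*$, and their joint norm is at most $9\rho/8$. Hence $h\sqrt{k^*}\le2\eta_-\rho$. This has two consequences.

- On $S^*$ we have $e^+=e+\Delta+b$ for some $b$ supported in $S^*$ with $\|b\|\le2\eta_-\rho$.
- Outside $S^*$, at least the $k-k^*$ largest entries of $v$ are retained, and each discarded entry has magnitude at most $h$. So the norm of $e^+$ there is at least $\|v_{I\setminus S^*}\|-2\eta_-\rho$.

Together these give
$$\|e^+\|\ge\|e+\Delta\|-4\eta_-\rho\ \ge\ \rho':=\rho+\langle e,\Delta\rangle/\rho-4\eta_-\rho\ \ge\ \rho/2 .$$

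Thus $\Phi(e^+)\le\operatorname{dist}(e^+,\rho'K)^2$, which is a sum over coordinates. A coordinate $j\in I$ contributes at most $(e+\Delta+b-\rho'y)_j^2$. A coordinate $j\notin I$ contributes at most $\eta^2(\nabla f_i(\theta))_j^2$, by the definition of $\mathcal E$. Put $\Delta'=\Delta-\langle e,\Delta\rangle y/\rho$. On $\mathcal E$,
$$\Phi(e^+)\le\|\sigma+\Delta'+b+4\eta_-\rho y\|^2+\eta^2\kappa^2\rho^2\le\|\sigma+\Delta'\|^2+(C/C_0+c_0)\eta\rho^2 .$$

*Expectation.* By (6),
$$-\eta^{-1}\mathbb E\langle\sigma,\Delta'\rangle=\big(1-\langle\sigma,y\rangle/\rho\big)\langle e,g\rangle-\rho\langle y,g\rangle\ge(1-\delta-\delta\sqrt{2\kappa})\langle e,g\rangle\ge\tfrac34\rho^2 .$$
Also $\|\Delta'\|\le2\|\Delta\|$. Outside $\mathcal E$ we use $\|e^+\|\le\rho+2\eta\|\hat g\|\le3d\rho$. Altogether,
$$\mathbb E\Phi(e^+)\le\Phi(e)-\big(\tfrac32-21c_0-C/C_0\big)\eta\rho^2+9d^{-8}\rho^2 .$$
Since $\eta\ge d^{-1/2}$, this is at most $\Phi(e)-\eta\rho^2$. ∎

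### C.2 Proofs of Theorems 3 and 4(b)

Define
$$X_t=\mathbb E\|e_t\|^2,\qquad G_t=\mathbb E\langle e_t,\nabla\mathcal F(\theta_t)\rangle\ge X_t,\qquad V_t=\mathbb E\|\hat g_t\|_{(3k)}^2,$$
$$D_t=\frac1n\sum_j\mathbb E\|\theta_t-\phi_{t,j}\|^2,\qquad P_t=\frac1n\sum_j\mathbb E\|\phi_{t,j}-\theta^*\|^2 .$$

We use the inequality $\|\mathcal H_k(v)-\theta^*\|^2\le\alpha\|v-\theta^*\|^2$, with $\alpha=1+2\sqrt{k^*/(k-k^*)}$ [8, Lemma 3.3]. Here $\alpha\le1+\eta/2$. Apply it to $v=\theta_t-\eta(\hat g_t)_I$, where $I$ is the union of the supports of $\theta_t$, $\theta_{t+1}$ and $\theta^*$. Although $I$ depends on $\hat g_t$, we have $\langle e_t,(\hat g_t)_I\rangle=\langle e_t,\hat g_t\rangle$ and $\|(\hat g_t)_I\|\le\|\hat g_t\|_{(3k)}$. Therefore
$$X_{t+1}\le X_t-\tfrac32\eta G_t+2\eta^2V_t. \tag{7}$$

As $\theta_{t+1}$ is a nearest $k$-sparse point to $v$, we have $\|\theta_{t+1}-\theta_t\|\le2\eta\|\hat g_t\|_{(3k)}$. The refresh rule and Young's inequality give
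$$D_{t+1}\le(1-\pi/2)D_t+12\eta^2V_t/\pi,\qquad P_{t+1}=(1-\pi)P_t+\pi X_{t+1},$$
with $D_0=0$ and $P_0=X_0$.

Let $\beta=\kappa^2k\log d/q$ and $y_j=\nabla f_j(\theta_t)-\nabla f_j(\phi_{t,j})$. Then $\hat g_t$ equals $\nabla\mathcal F(\theta_t)+y_{i_t}-\frac1n\sum_jy_j$ plus estimation errors. By (6), RSS and Lemma 1(b),
$$V_t\le\begin{cases}C\big(\kappa G_t+\kappa^2D_t+\beta(X_t+P_t)\big)&\text{for $p$M-SZHT},\\ C\big(\kappa G_t+(\kappa^2+\beta)D_t\big)&\text{for exact memory}.\end{cases} \tag{8}$$

Put $w=1+\min\{\eta,\pi\}/8$, fix $T$, and write $\bar X=\sum_{t\le T}w^tX_t$. Use the same notation for the other sequences. Then
$$\bar P\le2(\bar X+X_0/\pi),\qquad\bar D\le\min\big\{36\eta^2\bar V/\pi^2,\ 2\bar X+2\bar P\big\}.$$

Insert these bounds in (8). For exact memory, or when $\eta\le c_0\pi/\kappa$, the first bound on $\bar D$ absorbs its term into the left side. Otherwise $\eta\kappa^2\le c_0$, and we use the second bound. In all cases $\eta\kappa\le c_0$, and for $p$M-SZHT also $\eta\beta\le c_0$. For small $c_0$ we obtain
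$$\eta\bar V\le\tfrac18(\bar G+X_0/\pi).$$

Summing (7) with weights $w^t$ now gives
$$(1-\eta/8)\bar X-X_0\le\bar X-\tfrac32\eta\bar G+\tfrac14\eta(\bar G+X_0/\pi).$$
Since $\bar X\le\bar G$, this yields $\bar X\le(1/\eta+1/\pi)X_0$. Let $T\to\infty$. ∎

## D Proof of Theorem 4(a)

If $\eta<\eta_-/3$, use instance (5). At $\theta_0$ the estimator is applied to the zero vector, so $\hat g=-\frac32\mathbf a$ exactly. As $3\eta/(2\sqrt{k^*})<1/(2\sqrt k)$, neither the iterate nor the memory ever changes.

Otherwise take $f_i=\frac\kappa2\|\theta-\mathbf 1_1\|^2$ and $\theta_0=0$. Put $N_t=\mathbb E\|(\theta_t)_O\|$. Thresholding keeps at least the $k-1$ largest entries in $O$. So Lemma 1(c) and the bound on $q$ give
$$N_{t+1}\ge c\eta\kappa\sqrt{k\log d/q}\ \mathbb E\|\theta_t-\phi_{t,i_t}\|\ge8\,\mathbb E\|\theta_t-\phi_{t,i_t}\| .$$

For $t\ge1$, each index avoids the refresh with probability at least $1/2$. Moreover, $\mathbb E\|(\phi_{t-1,j})_O\|$ is a convex combination of $N_0,\dots,N_{t-1}$. Hence
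$$N_{t+1}\ge\frac4n\sum_j\mathbb E\|\theta_t-\phi_{t-1,j}\|\ge4\Big(N_t-\max_{u<t}N_u\Big).$$
Since $\theta_1=\eta\kappa\mathbf 1_1$, we have $N_0=N_1=0$ and $N_2\ge4\eta\kappa$. By induction, $N_{t+1}\ge2N_t$ for all $t$. ∎

## E Proof of Theorem 5

**The instance.** Take disjoint sets $A,B$ of sizes $k^*$ and $\lceil\kappa^2k\rceil$, with unit-norm indicators $\mathbf a,\mathbf b$. Set
$$f_i=\|e\|^2+\tfrac\kappa2\langle\mathbf a,e\rangle\langle\mathbf b,e\rangle,\qquad\theta^*=\mathbf a .$$
The Hessian has norm $2+\kappa/2$. For $3k$-sparse $y$, we have $\kappa|\langle\mathbf a,y\rangle\langle\mathbf b,y\rangle|\le\sqrt3\|y_A\|\|y_B\|\le\|y\|^2$. So Assumptions 1–3 hold.

Put $E=A\cup B$, so that $|E|\le d^{1/64}$. If $\theta_E=0$, then $\nabla\mathcal F(\theta)=2\theta+h$, where $h=-2\mathbf a-\frac\kappa2\mathbf b$. The unit vector $\bar h=h/\|h\|$ satisfies $\|\bar h\|_\infty\le4/(\kappa\sqrt{k^*})$.

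**A coupling.** Condition on the schedule. Let $\mathrm{Run}(X)$ be the method in which thresholding may only select coordinates outside $X$. Let $Q$ be an independent uniform subset of $E^c$ of size $\lfloor\sqrt d\rfloor$.

In $T$ steps, $\mathrm{Run}(E)$ selects a coordinate of $Q$ with probability at most $2Tk/\sqrt d$. If it does not, it coincides with $\mathrm{Run}(E\cup Q)$. The true run then coincides with both for as long as
$$\max_{j\in E}|\hat g_{t,j}|<\max_{j\in Q}|\hat g_{t,j}|, \tag{9}$$
because every coordinate of $E$ is then beaten by an unselected one.

Fix $Q$ and $t$, and work in $\mathrm{Run}(E\cup Q)$. We bound the probability that (9) fails while all iterates so far have norm at most $d$.

Let $g_m$ be the gradient estimated by $\mathsf Z_m$. Write $\hat g_t=\sum_\nu\beta_\nu u_\nu$, where $\beta_\nu=c_{t,m}\frac dq\langle g_m,u_\nu\rangle$ if direction $\nu$ belongs to estimate $m$. Define $\lambda_m$ as in Appendix A, using $g_m/\|g_m\|$, and put
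$$\sigma^2=\frac1d\sum_\nu\beta_\nu^2=\frac1q\sum_mc_{t,m}^2\lambda_m\|g_m\|^2 .$$
By rotation invariance, the numbers $\langle g_m/\|g_m\|,u_\nu\rangle$ are i.i.d. Since $\|g_m\|\ge\|h\|$, Bernstein's inequality shows that, except with probability $C\exp(-cq)$,
$$\sum_m|c_{t,m}|\lambda_m\le6,\qquad\sigma\ge\|h\|/\sqrt{2q}.$$

**The component along $h$.** We have
$$\langle\hat g_t,\bar h\rangle=\|h\|\sum_mc_{t,m}\lambda_m+M,\qquad M=\sum_\nu\beta_\nu\langle P_{g_m^\perp}u_\nu,\bar h\rangle .$$
Given the past and $\langle g_m,u_\nu\rangle$, each term of $M$ is centered and sub-Gaussian with proxy $\beta_\nu^2/(d-1)$. Thus $\mathbb E\exp(xM-x^2\sigma^2)\le1$ for every real $x$. For $\sigma_0>0$, the choices $x=\pm\sqrt{\log d}/(2\sigma_0)$ give
$$\mathbb P\big(|M|\ge4\sigma\sqrt{\log d},\ \sigma_0\le\sigma\le2\sigma_0\big)\le2/d .$$
On the events considered, $d^{-1}\le\sigma\le9d^{3/2}$, so $O(\log d)$ values of $\sigma_0$ suffice. Except with further probability $C\log d/d$,
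$$|\langle\hat g_t,\bar h\rangle|\,\|\bar h\|_\infty\le\frac{4\sigma(6\sqrt{2q}+4\sqrt{\log d})}{\kappa\sqrt{k^*}}<\frac{\sigma\sqrt{\log d}}{16}. \tag{10}$$

**The remaining component.** Let $U$ be the space of vectors supported on $E\cup Q$ and orthogonal to $h$. Its dimension $N$ is at least $\sqrt d/2$. The iterates and the numbers $\beta_\nu$ depend only on the projections $P_{U^\perp}u_\nu$. Given these projections, the vectors $P_Uu_\nu$ are independent and rotation invariant in $U$, with known lengths $r_\nu$.

By chi-square concentration, all the directions entering $\hat g_t$ have $r_\nu^2\ge N/(4d)$, except with probability $(n+2)q\exp(-c\sqrt d)\le1/d$.

Write $P_U\hat g_t=R\omega$, with $\omega$ uniform on the unit sphere of $U$. Conditionally, $R^2$ has mean $\sum_\nu\beta_\nu^2r_\nu^2\ge N\sigma^2/4$. Its variance is at most $2/N$ times the squared mean. So $R^2\ge N\sigma^2/8$, except with probability $8/N$.

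Represent $\omega=\gamma/\|\gamma\|$, with $\gamma$ standard Gaussian in $U$. The coordinates of $\gamma$ on $Q$ are independent standard normals, and those on $E$ have variance at most one. Except with probability $Cd^{-1/64}$,
$$\|\gamma\|^2\le2N,\qquad\max_{j\in Q}|\gamma_j|\ge\tfrac12\sqrt{\log d},\qquad\max_{j\in E}|\gamma_j|\le\tfrac14\sqrt{\log d}.$$
Then $R/\|\gamma\|\ge\sigma/4$. So the largest magnitude of $P_U\hat g_t$ on $Q$ exceeds its largest magnitude on $E$ by at least $\sigma\sqrt{\log d}/16$. Since $\bar h_Q=0$, this and (10) prove (9).

**Conclusion.** Over $T$ steps, all exceptional events have total probability at most $CT(\exp(-cq)+d^{-1/64})$. This is at most $1/2$ for $T=\lfloor c'\exp(c'\min\{q,\log d\})\rfloor$, with a small constant $c'$.

Otherwise the true iterates vanish on $A$ up to time $T$, or up to and including the first iterate of norm greater than $d$. In the first case $\|e_t\|\ge1$ for all $t\le T$. In the second, a single term $\|e_t\|^2$ exceeds $d^2\ge T+1$. Hence $\sum_t\mathbb E\|e_t\|^2\ge(T+1)/2$. ∎
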